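# Half-Open Gates Suffice: A Short Proof that GatedGCN Simulates GIN Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressivity guarantees for graph neural networks are often proved for the graph isomorphism network (GIN), while the graph positional and structural encoder (GPSE) is built from gated graph convolutional (GatedGCN) layers. Franks et al. (2025) connect the two by showing that GatedGCN layers approximate GIN layers arbitrarily well, given a constant input feature and bounded hidden states. This paper gives a proof that is a few lines long. We set the gate weights to zero, so that every gate equals 1/2, and double the message weights. For the networks treated in the original proof, the simulation is exact on all graphs, needs neither assumption, and uses fewer and narrower layers. We also cover biases and other activations, and we give a more easily checked example for the companion theorem on the limits of structural encodings.

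## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than color refinement does, and GIN attains this bound (Morris et al., 2019; Xu et al., 2019). Positional and structural encodings (PSEs) supply additional information through the input features. GPSE (Cantürk et al., 2024) learns such encodings by passing random node features through a stack of GatedGCN layers.

To show that GPSE is a universal node encoder, Franks et al. (2025) transfer known guarantees from GIN to GatedGCN. Their Theorem 1, which is our main subject, says that sufficiently many GatedGCN layers approximate any GIN arbitrarily well. The assumptions, specified in their Appendix B, are that the inputs carry a constant feature and that the hidden states of the GIN are bounded.

Their proof opens the gates almost fully. Since a sigmoid never reaches 1, this leaves an error, which has to be tracked and bounded. Holding the gates near 1 also takes a constant coordinate, which has to be preserved in every layer. However, the gates do not need to be near 1. Any known nonzero constant can be absorbed into the weights, and the constant 1/2 is available without using any feature.

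**Our Contributions.** We:

- Prove the simulation theorem directly, with zero error and no assumption on the input graphs (Section 4.1). The proof uses only the definitions of the two layers.
- Extend it to multilayer perceptrons (MLPs) with biases or other activations, which the original proof does not work out (Section 4.2).
- Reprove the second theorem of Franks et al., that PSEs do not guarantee downstream universality, with an example that needs no node-by-node inspection (Section 4.3). Here the strategy is theirs and only the example changes.

## 2 Related Work

We discuss gated layers, earlier simulations of GIN, and the effect of node colors.

**Gated message passing.** Bresson and Laurent (2017) obtain GatedGCN by adding the edge gates of Marcheggiani and Titov (2017) to the ungated layer $\mathrm{ReLU}(Uh_u+V\sum_{v\in N(u)}h_v)$ of Sukhbaatar et al. (2016). Morris et al. (2019) relate layers of this ungated form to color refinement. Our proof rests on the fact that zero gate weights give back the ungated layer. This fact is elementary and may be folklore, but we know of no earlier proof of the simulation theorem that uses it.

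**Simulating GIN with gates.** The closest work is Appendix B of Franks et al. (2025), the only earlier proof of the theorem known to us. We keep one of its ideas: a GatedGCN layer with zero message weights acts as one layer of an MLP. Errica et al. (2020) prove an analogous approximation theorem for a different architecture, Gated-GIN. Both proofs let the gates tend to 1.

**Colored graphs.** Knowing a graph well does not suffice to tell its colorings apart. Kiefer et al. (2015) show this for identification in counting logics. Theorem 2 of Franks et al. (2025) shows it for PSEs, using two colorings of a 12-node circulant graph.

## 3 Notations and Background

A labeled graph $G=(V(G),E(G),\ell)$ is a finite undirected graph with node features $\ell\colon V(G)\to\mathbb R^d$. We write $N(u)$ for the set of neighbors of $u$.

**MPNNs.** An MPNN starts from the states $h_u=\ell(u)$ and applies a sequence of layers, each with its own parameters. A GIN layer is the map

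$$
h_u\mapsto \mathrm{MLP}(p_u),\qquad p_u:=(1+\epsilon)h_u+\sum_{v\in N(u)}h_v, \tag{1}
$$

where $\epsilon\in\mathbb R$. A GatedGCN layer is the map

$$
h_u\mapsto \mathrm{ReLU}\Big(Uh_u+\sum_{v\in N(u)}\sigma(Ah_u+Bh_v)\odot Vh_v\Big). \tag{2}
$$

Here $U,V,A,B$ are matrices, $\sigma(t)=1/(1+e^{-t})$ and $\mathrm{ReLU}(t)=\max(t,0)$ act entrywise, and $\odot$ is the entrywise product. Unless stated otherwise, an MLP has the form

$$
\mathrm{MLP}(x)=\mathrm{ReLU}\big(W_k\cdots\mathrm{ReLU}(W_2\,\mathrm{ReLU}(W_1x))\cdots\big),\qquad k\ge1. \tag{3}
$$

Equations (1)–(3), with $k=2$, are the definitions used in Appendix B of Franks et al. (2025). As in that proof, widths may vary between layers. Padding with zeros makes them equal if desired.

**Color refinement (CR).** CR, also called 1-WL, starts from the coloring $\ell$. In each round, two nodes keep a common color exactly when they had the same color and the same multiset of neighbor colors. CR distinguishes two graphs if, when it is run on their disjoint union, some color occurs a different number of times in the two graphs.

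**PSEs.** An *orbit-constant encoding* $f$ assigns to each unlabeled graph $H$ a map $f(H)$ on $V(H)$ that is constant on every orbit of the automorphism group of $H$. To *augment* a labeled graph with underlying graph $H$ is to replace each label $\ell(u)$ by the pair $(\ell(u),f(H)(u))$.

## 4 The Expressivity of GatedGCN and PSEs

We first prove the main theorem. We then consider other MLPs, and finally turn to downstream universality.

### 4.1 GatedGCN Simulates GIN Exactly

**Theorem 1.** *For every MPNN of GIN layers with MLPs of the form (3), there is an MPNN of GatedGCN layers that has the same output at every node of every labeled graph. It uses $k$ layers for each GIN layer whose MLP has depth $k$.*

*Proof.* Take $A=B=0$ in every layer, so that every gate equals $\sigma(0)=\tfrac12$. With $U=(1+\epsilon)W_1$ and $V=2W_1$, the layer (2) outputs

$$
\mathrm{ReLU}\Big((1+\epsilon)W_1h_u+\sum_{v\in N(u)}\tfrac12\cdot2W_1h_v\Big)=\mathrm{ReLU}(W_1p_u).
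$$

With $U=W_j$ and $V=0$, it maps $h_u$ to $\mathrm{ReLU}(W_jh_u)$. The first layer, followed by these layers for $j=2,\dots,k$, is therefore the GIN layer (1). Replace each GIN layer in this way. ∎

This implies Theorem 1 of Franks et al. (2025), since an exact simulation meets every error tolerance. Table 1 compares the two proofs.

One further step of the original proof has disappeared. That proof computes $p_u$ in a layer of its own, and so must store the positive and negative parts of $p_u$ separately to pass it through a ReLU. We apply $W_1$ during aggregation, so the only ReLUs are those already in the MLP.

**Table 1:** Half-open gates remove both assumptions and the error analysis. The table compares the two constructions for $k=2$.

| | Franks et al. (2025) | Theorem 1 |
|---|---|---|
| Gate value | $1-\alpha$, with $\alpha\to0$ | $1/2$ |
| Constant input feature | assumed | not needed |
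| Bounded hidden states | assumed | not needed |
| Layers per GIN layer | 3 | 2 |
| Extra coordinates | a constant and a negated copy | none |
| Error | tends to 0 with $\alpha$ | 0 |

### 4.2 Other MLPs are Covered as Well

Franks et al. remark that their argument can be adapted to other MLPs. Theorem 1 already allows any depth. For more general MLPs, two adjustments are unavoidable. The layer (2) has nonnegative outputs, so negative values require a final linear map. It also sends the all-zero labeling to itself, so biases require some assumption on the inputs.

We use the assumption of Franks et al. A class $\mathcal G$ of labeled graphs *has a constant feature* if there is a vector $c$ with $c^\top\ell(u)=1$ at every node of every graph in $\mathcal G$.

**Theorem 2.** *Let $\mathcal G$ have a constant feature, and fix an MPNN of GIN layers.*

*(a) Suppose each MLP has the form $T_k\circ\mathrm{ReLU}\circ\cdots\circ\mathrm{ReLU}\circ T_1$, with affine maps $T_j$ and $k\ge2$. Then an MPNN of GatedGCN layers, followed by a linear map at each node, computes the same outputs on $\mathcal G$.*

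*(b) Suppose the MLPs are arbitrary continuous maps, and degrees and features are bounded on $\mathcal G$. Then, for every $\delta>0$, such a network computes the outputs to within $\delta$ at every node of every graph in $\mathcal G$.*

Part (a) includes MLPs that end in a ReLU, by taking $T_k$ to be the identity. The proof uses the same gates as before and is given in Appendix A.

### 4.3 Orbit-Constant PSEs Cannot Tell Stripes Apart

The next statement is Theorem 2 of Franks et al. (2025), with the intended non-isomorphism made explicit. Following their strategy, we color a graph with a single orbit in two ways. We use horizontal and vertical stripes on a torus that is not square.

**Theorem 3.** *There are two non-isomorphic colored graphs that CR does not distinguish after augmentation by any orbit-constant encoding $f$.*

*Proof.* Let $H$ have node set $\mathbb Z_4\times\mathbb Z_6$, with $(i,j)$ adjacent to $(i\pm1,j)$ and $(i,j\pm1)$. Color $(i,j)$ by the parity of $i$ to obtain $G_1$, and by the parity of $j$ to obtain $G_2$. The monochromatic edges form 6-cycles in $G_1$ and 4-cycles in $G_2$, so the two are not isomorphic.

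Translations act transitively on $H$, so $f(H)$ is constant. Augmentation therefore only renames the two colors, in the same way in both graphs. In both graphs every node has two neighbors of each color, so CR never splits a color class. Both graphs have twelve nodes of each color, so CR does not distinguish them. ∎

## 5 Discussion and Conclusion

For the MLPs used in the original proof, every GIN is itself a GatedGCN network with zero gate weights. Any guarantee about the functions that such GINs can represent therefore holds for GatedGCN unchanged, on graphs of all sizes and with unbounded inputs. Unbounded inputs are relevant to GPSE, whose random features are Gaussian.

Like the original theorem, our results concern the layer (2). They do not address variants that normalize the gates over each neighborhood (Dwivedi et al., 2020), or whether training finds the simulating weights.

## A Proof of Theorem 2

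*Proof of (a).* Consider node states $z_u$ defined on all graphs of $\mathcal G$. Call them *available* if there are a possibly empty stack of GatedGCN layers, with output $g_u$, and a matrix $R$ such that $Rg_u=\binom{1}{z_u}$ throughout $\mathcal G$. The input features are available, using the empty stack and $R=\binom{c^\top}{I}$. Two operations preserve availability.

1. The map $z_u\mapsto Wz_u+b$. Replace $R$ by $\begin{pmatrix}1&0\\ b&W\end{pmatrix}R$.

2. The map $z_u\mapsto z'_u:=\mathrm{ReLU}\big(Pz_u+Q\sum_{v\in N(u)}z_v+b\big)$. Append a layer with
$$
A=B=0,\qquad U=\begin{pmatrix}1&0\\ b&P\end{pmatrix}R,\qquad V=2\begin{pmatrix}0&0\\ 0&Q\end{pmatrix}R.
$$
Its output is $\binom{1}{z'_u}$, so the new $R$ is the identity.

Write $T_j(x)=W_jx+b_j$. A GIN layer consists of operation 2 with $(P,Q,b)=((1+\epsilon)W_1,W_1,b_1)$, then operation 2 with $(W_j,0,b_j)$ for $1<j<k$, and finally operation 1 with $(W_k,b_k)$. Hence the output of the GIN is available. The required linear map is $R$ without its first row. ∎

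*Proof of (b).* We use the universal approximation theorem (Leshno et al., 1993): on a compact subset of Euclidean space, every continuous vector-valued map is a uniform limit of maps $T_2\circ\mathrm{ReLU}\circ T_1$ with $T_1,T_2$ affine.

We show by induction on the number of layers that the output of the GIN is bounded on $\mathcal G$, and that for every $\delta>0$ it is uniformly within $\delta$ of the output of a GIN as in (a). Part (a) then finishes the proof. With no layers, both claims hold because the features are bounded.

For the inductive step, let the last layer have parameter $\epsilon$ and continuous map $\varphi$, and let its inputs satisfy $\|h_u\|\le M$. Let $\Delta\ge1$ bound the degrees, put $\kappa=|1+\epsilon|+\Delta$, and let $K$ be the closed ball of radius $\kappa(M+1)$ about the origin. Every $p_u$ lies in $K$, so the outputs $\varphi(p_u)$ are bounded.

By uniform continuity, choose $\rho\in(0,1]$ such that $\|\varphi(x)-\varphi(y)\|\le\delta/2$ whenever $x,y\in K$ and $\|x-y\|\le\kappa\rho$. By induction, a GIN as in (a) computes states $\tilde h_u$ with $\|\tilde h_u-h_u\|\le\rho$. Their aggregates $\tilde p_u$, formed as in (1), lie in $K$ and satisfy $\|\tilde p_u-p_u\|\le\kappa\rho$.

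Choose $\psi=T_2\circ\mathrm{ReLU}\circ T_1$ within $\delta/2$ of $\varphi$ on $K$, and append the GIN layer with parameter $\epsilon$ and MLP $\psi$. Then

$$
\|\psi(\tilde p_u)-\varphi(p_u)\|\le\|\psi(\tilde p_u)-\varphi(\tilde p_u)\|+\|\varphi(\tilde p_u)-\varphi(p_u)\|\le\delta,
$$

which completes the induction. ∎
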